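# Frequency recovery from sketched data without a prior: the optimal regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a symbol's frequency in a sample of size $n$ that has been compressed into $J$ counters by one random hash function. Beraha, Favaro and Sesia proposed a smoothed-Bayesian estimator for this task. Their guarantee concerns linear estimators under a known normalized random measure prior. We construct an estimator that uses no prior, is computed from the sketch by convex programming, and competes with all estimators under all priors. Its regret against the full-sketch Bayes estimator, in squared error relative to the queried counter, is at most a constant times $\min\{1,(n/J^3)^{1/5}\}$. For all $n\ge J\ge 2$ we prove a matching lower bound, which holds even if the prior is known to be a normalized random measure. In this range, knowledge of the prior can therefore be dispensed with if and only if $n=o(J^3)$.

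## 1 Introduction

### 1.1 Background and motivation

The count-min sketch (CMS) of Cormode and Muthukrishnan (2005) summarizes a data stream by hashing its symbols into a few counters. A counter overstates the frequency of a symbol whenever other symbols share its bucket, so it is natural to shrink it. The right amount of shrinkage depends on the data distribution.

Bayesian nonparametric (BNP) methods choose the shrinkage by placing a prior on that distribution. Outside the Dirichlet process (DP), their posterior formulas are expensive to evaluate. Beraha, Favaro and Sesia (2023), henceforth BFS, therefore multiply the counter by a constant derived from a normalized random measure (NRM) prior. Their main optimality result, Theorem 4, states that this constant gives an unbiased estimator with the smallest mean squared error among linear estimators.

That statement has three restrictions: the competitors are linear, the prior is an NRM, and the prior is known. We remove all three and determine the order of the unavoidable cost.

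### 1.2 Problem statement

Let $P$ be a discrete distribution, which we identify with its weights $(p_s)$. Let $\mathscr P$ be any prior for $P$; a point mass is allowed. For $n\ge1$ and $J\ge2$, we assume that, given $P$,
$$
X_1,\dots,X_{n+1}\overset{\rm iid}{\sim}P,\qquad h(s)\overset{\rm iid}{\sim}\mathrm{Unif}\{1,\dots,J\},\qquad C_j=\sum_{i=1}^n\mathbf 1[h(X_i)=j], \tag{1}
$$
with $h$ independent of the sample. This is the model behind the NRM calculations of BFS. There the atoms have i.i.d. locations from a non-atomic $G_0$ giving mass $1/J$ to each bucket, so their buckets are i.i.d. uniform.

An *estimator* of $f=\sum_{i\le n}\mathbf 1[X_i=X_{n+1}]$ is any function of the sketch $\mathbf C=(C_1,\dots,C_J)$ and the queried bucket $H=h(X_{n+1})$. The full-sketch Bayes estimator is $f^{\mathscr P}=\mathbb E[f\mid \mathbf C,H]$. It minimizes the mean squared error, with or without a weight depending on $(\mathbf C,H)$. We define the *regret* of $\hat f$ as
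$$
\mathrm{Reg}(\hat f;\mathscr P)=\mathbb E\frac{(\hat f-f)^2}{(C_H\vee1)^2}-\min_{\tilde f}\mathbb E\frac{(\tilde f-f)^2}{(C_H\vee1)^2}=\mathbb E\frac{(\hat f-f^{\mathscr P})^2}{(C_H\vee1)^2}. \tag{2}
$$
This is the mean squared error of the shrinkage factor, so it puts counters of all sizes on the same footing. We also give bounds for the unweighted loss used by BFS.

### 1.3 Related works

BNP frequency recovery originates with Cai et al. (2018) and was developed by Dolera et al. (2021, 2023) and Beraha et al. (2024). Each of these works fixes a family of priors. Closest in spirit to ours is Ting (2018), who learns the distribution of the collision noise from the counters and uses it in likelihood and Bayes procedures. Kumar et al. (2004) and Chen et al. (2023) recover frequencies of frequencies from hashed counters, a task related to decompounding (Buchmann and Grübel, 2003). To our knowledge, none of these works bounds the regret against the full-sketch Bayes estimator uniformly over priors.

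Our criterion comes from empirical Bayes theory (Robbins, 1956) and from competitive estimation with unsketched data (Orlitsky and Suresh, 2015; Han et al., 2025). Controlling regret through a Hellinger distance is familiar from Jiang and Zhang (2009). For independent observations, the benefit to an oracle of seeing the whole data vector is studied by Greenshtein and Ritov (2009), Han and Niles-Weed (2024), and Liang and Han (2025). We need a statement of this type for a sketch, and we prove it directly.

### 1.4 Main contributions

Put
$$R_{n,J}=\min\{1,(n/J^3)^{1/5}\}.$$
We construct an empirical Bayes estimator $\hat f^{\rm EB}$ such that, for absolute constants $c_0,c_1>0$ and all $n\ge J\ge2$,
$$
c_0R_{n,J}\le\inf_{\hat f}\ \sup_{\mathscr P\text{ an NRM}}\mathrm{Reg}(\hat f;\mathscr P)\le\sup_{\text{all }\mathscr P}\mathrm{Reg}(\hat f^{\rm EB};\mathscr P)\le c_1R_{n,J}.
$$
The upper bound makes no assumption on the tails or the support of $P$, and the estimator needs no unsketched subsample.

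We also compare with BFS in their own loss and model. Take a non-Dirichlet NRM with a finite fourth moment and mass parameter proportional to $J$. If $J\ll n\ll J^3$, then $\hat f^{\rm EB}$ attains the Bayes risk to leading order, and no linear estimator does.

### 1.5 Organization of the paper

Section 2 reformulates the problem and revisits linear estimation. Section 3 defines the estimator and states the results. Section 4 discusses their scope. The proofs are in the appendices.

## 2 Preliminary results

### 2.1 Statistical framework

Write $N=n+1$ and $\mu=N/J$. Let $D_j=C_j+\mathbf 1[H=j]$ be the counters after the query is inserted. The mass and the impurity of bucket $j$ are
$$
q_j=\sum_{h(s)=j}p_s,\qquad \eta_j=1-\sum_{h(s)=j}(p_s/q_j)^2,
$$
with $\eta_j=0$ if $q_j=0$. Given $P$, $h$ and the counters, the points in bucket $j$ are i.i.d. with probabilities $p_s/q_j$. Hence, as in Theorem 1 of BFS,
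$$
\mathbb E[f\mid \mathbf C,H,P,h]=C_H(1-\eta_H). \tag{3}
$$
By exchangeability, $\Pr[H=j\mid \mathbf D,P,h]=D_j/N$. It follows that
$$f^{\mathscr P}=C_H(1-\delta_H),\qquad \delta_j=\mathbb E[\eta_j\mid\mathbf D].$$
So an estimator of the form $\hat f=C_H(1-\hat\eta_H(\mathbf D))$ has
$$
\mathrm{Reg}(\hat f;\mathscr P)=\mathbb E\sum_{j:D_j\ge2}\frac{D_j}{N}(\hat\eta_j-\delta_j)^2. \tag{4}
$$

### 2.2 The limitations of linear estimators

A linear estimator $\beta C_H$ assigns the same impurity to every bucket. This is correct for the DP with mass $\theta$, under which the composition of a bucket is independent of its mass and $f^{\mathscr P}=C_HJ/(\theta+J)$ (Beraha et al., 2024). Under other priors, the size of a counter carries information about its impurity.

The proof of Theorem 4 of BFS uses this independence for a general NRM, and that theorem needs a correction. If $m_2=\Pr[X_1=X_2]$, then $\mathbb Ef=nm_2$ and $\mathbb EC_H=n\{m_2+(1-m_2)/J\}$. The only unbiased coefficient is thus
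$$\beta=\frac{m_2}{m_2+(1-m_2)/J},$$
which is also the optimal coefficient when $n=1$. For the normalized $\alpha$-stable process it equals $(1-\alpha)/(1-\alpha+\alpha/J)$, whereas the smoothed coefficient is $1-\alpha$. We do not use that theorem. Our comparisons are with the best coefficient $\beta$, so they cover the smoothed estimator as well.

## 3 Prior-free frequency estimation

### 3.1 Outline of our approach

Let $a(r)$ be the number of data points whose symbol occurs $r$ times, divided by $J$. Over the randomness of $h$, the law $g$ of a counter is close to a compound Poisson law. It therefore nearly satisfies the recursion $c\,g(c)=(a*g)(c)$ (Panjer, 1981). Similarly, $a*a*g$ describes the number of pairs of unequal symbols in buckets of each size, which determines their average impurity.

Recovering $a$ from $g$ is unstable when buckets hold many symbols, but we do not need to recover it. If $\hat a*g=a*g$, then $\hat a*\hat a*g=a*a*g$, because convolution is commutative. For nonnegative sequences this implication is stable in Hellinger distance. Any nonnegative approximate solution of the recursion will therefore do.

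We also pool buckets of similar size. A counter of size $t$ has sampling noise of order $\sqrt t$, and we show that the Bayes estimator gains little from distinguishing counters that are much closer than this.

### 3.2 The estimator

For $t\in\{1,2,4,\dots\}$, let
$$
\zeta_t=\frac{t\mu}{(t+\mu)^2},\qquad \epsilon_t=\frac{t^{1/4}}{\zeta_t\sqrt J}.
$$
Call the scale $t$ *active* if $\epsilon_t\le1$. If $t$ is not active, set $\hat\eta(c)=0$ for $t<c\le2t$, as the CMS does.

If $t$ is active, put $d=\lfloor\epsilon_t\sqrt t/4\rfloor$ and $w=d+1$, and define the windows $I_x=\{x-d,\dots,x\}$. For $0\le x\le3t$, compute
$$
G(x)=\sum_{j:D_j\in I_x}1,\qquad F(x)=\sum_{j:D_j\in I_x}D_j,\qquad T(x)=\sum_{j:D_j\in I_x}D_j(D_j-1).
$$
For nonnegative sequences, write
$$
(a*u)(x)=\sum_{r=1}^xa(r)u(x-r),\qquad \mathcal H^2(u,v)=\sum_{x=0}^{3t}\Big(\sqrt{u(x)}-\sqrt{v(x)}\Big)^2.
$$
Let $\hat a$ solve the convex program
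$$
\text{minimize }\ \mathcal H^2(a*G,F)\quad\text{subject to}\quad a\ge0,\quad \sum_{r=1}^{3t}a(r)\le\mu. \tag{5}
$$
Any feasible point whose objective is within $t^2$ of the minimum is sufficient. Then set
$$
\hat y_x=\min\Big\{1,\frac{(\hat a*F)(x)}{T(x)}\Big\},\qquad \hat\eta(c)=\frac1w\sum_{x=c}^{c+d}\hat y_x\quad(t<c\le2t),
$$
with $\hat y_x=0$ if $T(x)=0$. The last step is that of an averaged shifted histogram (Scott, 1985). Our estimator is
$$
\hat f^{\rm EB}=C_H\{1-\hat\eta(C_H+1)\},
$$
understood as $0$ when $C_H=0$. A query requires only the program for its own scale. Since active scales satisfy $t\le J^2$, that program has at most $3\min\{n,J^2\}$ variables.

### 3.3 Optimality among all estimators

Our main result bounds the regret at each counter size and overall.

**Theorem 1.** *There is an absolute constant $c_1$ such that, under (1), for all $n\ge1$, $J\ge2$, every prior $\mathscr P$ and every $t\in\{1,2,4,\dots\}$,*
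$$
\mathbb E\Big[\frac{(\hat f^{\rm EB}-f^{\mathscr P})^2}{C_H^2};\ t\le C_H<2t\Big]\le c_1\min\Big\{\frac{t^{1/4}}{\sqrt J},\ \frac{n}{Jt}\Big\}. \tag{6}
$$
*Moreover, $\mathrm{Reg}(\hat f^{\rm EB};\mathscr P)\le c_1R_{n,J}$.*

The proof is in Appendix A. With $\mathscr P$ a point mass, the competitor is an oracle that knows every weight $p_s$ and sees the whole sketch. Since $\hat f^{\rm EB}-f^{\mathscr P}=\mathbb E[\hat f^{\rm EB}-f\mid\mathbf C,H]$, the theorem also controls the bias conditional on the sketch. For the unweighted loss, summing (6) shows that the excess risk on $\{C_H\le y\}$ is $O(y^{9/4}/\sqrt J)$, whatever the value of $n$.

The two terms in (6) explain the rate. Small counters take few distinguishable values, so their shrinkage can be learned. Large counters rarely need shrinking. The hardest scale is where the two terms meet, at $t\asymp(n^2/J)^{2/5}$. The next result shows that no method does better overall.

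**Theorem 2.** *There is an absolute constant $c_0>0$ such that, for all $n\ge J\ge2$ and every estimator $\hat f$, some NRM prior $\mathscr P$ has $\mathrm{Reg}(\hat f;\mathscr P)\ge c_0R_{n,J}$.*

The proof is in Appendix B. We use the term NRM in the sense of BFS. The weights of $\mathrm{NRM}(\theta,G_0,\rho)$ are the normalized points of a Poisson process with intensity $\theta\rho(x)\,dx$, where $\int\rho=\infty$ and $\psi(u)=\int(1-e^{-ux})\rho(x)\,dx<\infty$.

BFS argue that prior assumptions are necessary, using a worst-case analysis of linear estimators with $h$ fixed. Theorems 1 and 2 answer this question for regret under random hashing. Along sequences with $n\ge J$, one estimator can be asymptotically Bayes uniformly over priors exactly when $n/J^3\to0$.

### 3.4 Example: normalized random measures

We now return to the unweighted loss, $\mathrm{MSE}(\hat f)=\mathbb E(\hat f-f)^2$. We let the mass parameter grow with $J$, so that collisions remain substantial in the limit.

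**Theorem 3.** *Fix $\vartheta>0$ and a Lévy intensity $\rho$ with $\int x^4\rho(x)\,dx<\infty$. Let $\mathscr P=\mathrm{NRM}(\vartheta J,G_0,\rho)$, and suppose that $n/J\to\infty$ and $n/J^3\to0$. Then*
$$\mathrm{MSE}(\hat f^{\rm EB})=\mathrm{MSE}(f^{\mathscr P})+o(\mu^2).$$
*If the NRM is not a Dirichlet process, then also*
$$\liminf\ \mu^{-2}\Big\{\min_\beta\mathrm{MSE}(\beta C_H)-\mathrm{MSE}(\hat f^{\rm EB})\Big\}>0.$$

The proof is in Appendix C. It also shows that all these risks are $O(\mu^2)$, so the gain is of leading order. The theorem covers the normalized generalized Gamma processes with $\alpha\in(0,1)$ and $\tau>0$, which are the main example of BFS.

## 4 Discussion

Like Theorem 4 of BFS, our results concern a single hash function. The optimal regret with several hash functions is not determined here. For a fixed $P$, model (1) requires more than pairwise independence of $h$, and it would be useful to know how much independence suffices. We have not optimized the constants or evaluated the estimator numerically.

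## Appendix A. Proof of Theorem 1

We write $\lesssim$ for inequality up to an absolute constant, and we set $0/0=0$.

The estimator $f^{\mathscr P}$ is the conditional mean, given $(\mathbf C,H)$, of $\mathbb E[f\mid\mathbf C,H,P]$. By Jensen's inequality it suffices to prove (6) for point-mass priors. So $P$ is fixed throughout this appendix.

### A.1 Auxiliary results

Two distinct symbols collide with probability $1/J$, so
$$
\mathbb E\sum_jq_j^2\eta_j\le\frac1J,\qquad\text{and hence}\qquad \mathbb E\sum_jD_j(D_j-1)\eta_j\le J\mu^2. \tag{7}
$$
Consequently, for $y>0$,
$$
\mathbb E\sum_j\eta_j\mathbf 1[D_j\ge y+1]\le K_y:=J\min\{1,\mu/y\}^2. \tag{8}
$$
Note that $tK_t/N=\min\{t/\mu,\mu/t\}\le4\zeta_t$.

The following lemma rests on the tensorization idea used for maximal correlation (Witsenhausen, 1975).

**Lemma 1.** *Place finitely many objects independently in $J$ boxes, using box $j$ with probability $z_j$. Let $\phi_j$ be a bounded function of the set of objects in box $j$ and of an auxiliary random variable. Suppose the $J$ auxiliary variables are independent of each other and of the placement. Then $\mathrm{Var}\sum_j\phi_j\le2\sum_j\mathrm{Var}\,\phi_j$.*

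*Proof.* By the law of total variance, conditioning on the placement, it suffices to treat the case without auxiliary variables. We may assume $0<z_j<1$. Let $\xi_{ij}$ be the standardized indicator that object $i$ is in box $j$, and let $\Sigma$ be the correlation matrix of $(\xi_{ij})_j$. With $y_j'=y_j/\sqrt{z_j(1-z_j)}$,
$$
y^\top\Sigma y=\sum_{j<k}z_jz_k(y'_j-y'_k)^2\le2\sum_jz_j(1-z_j)y_j'^2=2|y|^2.
$$
By the Schur product theorem, the entrywise powers of $\Sigma$ satisfy
$$2\,\mathrm{Id}-\Sigma^{\circ m}=(2\,\mathrm{Id}-\Sigma)\circ\Sigma^{\circ(m-1)}\succeq0\qquad(m\ge1).$$
Expand $\phi_j=\sum_Ay_{A,j}\prod_{i\in A}\xi_{ij}$ over sets $A$ of objects. Terms with different $A$ are orthogonal, so
$$
\mathrm{Var}\sum_j\phi_j=\sum_{A\ne\emptyset}y_A^\top\Sigma^{\circ|A|}y_A\le2\sum_{A\neq\emptyset}|y_A|^2=2\sum_j\mathrm{Var}\,\phi_j.\qquad\square
$$

In particular, if $0\le\phi_j\le m$ and $Z=\sum_j\phi_j$, then
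$$
\mathbb E\big(\sqrt Z-\sqrt{\mathbb EZ}\big)^2\le\frac{\mathrm{Var}\,Z}{\mathbb EZ}\le2m. \tag{9}
$$

The function $\mathcal H$ is a metric, and $\mathcal H^2$ is at most the $\ell_1$ distance. Also, $\mathcal H^2$ is jointly convex and homogeneous, hence subadditive, and it does not increase when both sequences are shifted to the right. For every $a$ feasible in (5), this gives
$$
\mathcal H^2(a*u,a*v)\le\mu\,\mathcal H^2(u,v). \tag{10}
$$

In A.2 and A.3 we fix an active scale $t$, so that $d\le\sqrt t/4$ and $w\le t$. We put
$$\mathcal X=\{t+1,\dots,2t+d\},\qquad B(x)=\sum_{j:D_j\in I_x}\eta_j.$$

### A.2 Estimating the average impurity in a window

**Lemma 2.** $\displaystyle\sum_{x\in\mathcal X}\mathbb E\Big[G(x)\Big(\hat y_x-\frac{B(x)}{G(x)}\Big)^2\Big]\lesssim\frac{(t+\mu)^2}{t}+\epsilon_twK_t.$

*Proof.* Let $N_s$ be the count of symbol $s$ among $X_1,\dots,X_N$. The sequence $a(r)=r\,\#\{s:N_s=r\}/J$ is feasible in (5). Let
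$$U_j=\sum_{h(s)=j}N_s(D_j-N_s),\qquad S(x)=\sum_{j:D_j\in I_x}U_j.$$
Thus $U_j$ counts the ordered pairs of points in bucket $j$ with different symbols, and $0\le S\le T$.

*Step 1: two approximate convolution identities.* Condition on the sample, so that only $h$ is random. Denote conditional means by $\bar G,\bar F,\bar S$. Applying (9) with the observed symbols as objects gives
$$
\mathbb E\mathcal H^2(G,\bar G)\lesssim t,\qquad \mathbb E\mathcal H^2(F,\bar F)\lesssim t^2,\qquad \mathbb E\mathcal H^2(S,\bar S)\lesssim t^3. \tag{11}
$$
The variable $D^{(s)}=D_1-N_s\mathbf 1[h(s)=1]$ is independent of $h(s)$. Define
$$\bar G_s(x)=J\Pr[D^{(s)}\in I_x],\qquad \bar F_s(x)=J\,\mathbb E[D^{(s)};D^{(s)}\in I_x].$$
Both vanish for $x<0$. Expanding $D_1$ and $U_1$ as sums over $s$ gives
$$
\bar F(x)=\sum_s\frac{N_s}J\bar G_s(x-N_s),\qquad \bar S(x)=\sum_s\frac{N_s}J\bar F_s(x-N_s).
$$
Now $\Pr[D^{(s)}\ne D_1]\le1/J$, and each integer lies in $w$ windows. So, on $\{0,\dots,3t\}$, we have $\|\bar G_s-\bar G\|_1\le2w$ and $\|\bar F_s-\bar F\|_1\le6tw$. By subadditivity,
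$$\mathcal H^2(\bar F,a*\bar G)\le2\mu t,\qquad \mathcal H^2(\bar S,a*\bar F)\le6\mu t^2.$$
Combining these with (10), (11) and the triangle inequality, and averaging over the sample, we get
$$
\mathbb E\mathcal H^2(F,a*G)\lesssim t(t+\mu),\qquad \mathbb E\mathcal H^2(S,a*F)\lesssim t^2(t+\mu). \tag{12}
$$

*Step 2: replacing $a$ by $\hat a$.* Since $\hat a*(a*G)=a*(\hat a*G)$, inequality (10) gives
$$
\begin{aligned}
\mathcal H(\hat a*F,a*F)&\le\mathcal H\big(\hat a*F,\hat a*(a*G)\big)+\mathcal H\big(a*(\hat a*G),a*F\big)\\
&\le\sqrt\mu\,\big\{\mathcal H(F,a*G)+\mathcal H(\hat a*G,F)\big\}.
\end{aligned}
$$
By the choice of $\hat a$, we have $\mathcal H^2(\hat a*G,F)\le\mathcal H^2(a*G,F)+t^2$. So (12) implies
$$\mathbb E\mathcal H^2(\hat a*F,S)\lesssim t(t+\mu)^2.$$
For $x\in\mathcal X$ we have $T(x)\ge(3t/4)^2G(x)$. Also, $|y-y'|\le2|\sqrt y-\sqrt{y'}|$ on $[0,1]$, and truncation at $1$ can only bring the estimate closer to $S/T$. Hence
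$$
\sum_{x\in\mathcal X}\mathbb E\Big[G(x)\Big(\hat y_x-\frac{S(x)}{T(x)}\Big)^2\Big]\lesssim\frac{\mathbb E\mathcal H^2(\hat a*F,S)}{t^2}\lesssim\frac{(t+\mu)^2}t. \tag{13}
$$

*Step 3: from pairs to impurities.* By Jensen's inequality, (13) remains true with $S(x)/T(x)$ replaced by its conditional mean given $(h,\mathbf D)$, which is
$$\tilde y_x=\frac1{T(x)}\sum_{j:D_j\in I_x}D_j(D_j-1)\eta_j.$$
Within a window, the weights $D_j(D_j-1)$ agree up to a factor $1+O(d/t)$. Therefore
$$G(x)\Big(\tilde y_x-\frac{B(x)}{G(x)}\Big)^2\lesssim(d/t)^2B(x)\le\epsilon_tB(x).$$
Finally, (8) gives $\sum_{x\in\mathcal X}\mathbb EB(x)\le wK_{3t/4}\lesssim wK_t$. $\square$

### A.3 The Bayes estimator gains little within a window

Define
$$\Delta(x)=\mathbb E\Big[\sum_{j:D_j\in I_x}\delta_j^2-\frac{B(x)^2}{G(x)}\Big].$$

**Lemma 3.** $\sum_{x\in\mathcal X}\Delta(x)\lesssim t+\epsilon_twK_t$.

*Proof.* Let $\mathrm{Poi}(c;\lambda)=e^{-\lambda}\lambda^c/c!$ and $\pi_j(c)=\mathrm{Poi}(c;Nq_j)$. For $\mathbf c$ summing to $N$,
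$$\Pr[\mathbf D=\mathbf c\mid h]=\frac{\prod_j\pi_j(c_j)}{\mathrm{Poi}(N;N)}.$$

*Step 1: an exchangeable set of buckets.* We use a splitting device in the style of Nummelin (1978). Fix $x$ and let $m_j=\min_{c\in I_x}\pi_j(c)$. Given $(h,\mathbf D)$, independently mark each bucket with $D_j\in I_x$ with probability $m_j/\pi_j(D_j)$. Let $A$ be the set of marked buckets, and put $G^\circ=|A|$ and $B^\circ=\sum_{j\in A}\eta_j$. If $c_j\in I_x$ for all $j\in A_0$, then
$$
\Pr[\mathbf D=\mathbf c,A=A_0\mid h]=\frac1{\mathrm{Poi}(N;N)}\prod_{j\in A_0}m_j\prod_{j\notin A_0}\big(\pi_j(c_j)-m_j\mathbf 1[c_j\in I_x]\big).
$$
Composing $h$ with a permutation of $A_0$ changes neither this likelihood nor the law of $h$. So $\mathbb E[\eta_j\mid\mathbf D,A]=\mathbb E[B^\circ/G^\circ\mid\mathbf D,A]$ for every $j\in A$. Using Jensen's inequality twice, and $0\le\eta_j\le1$ for the unmarked buckets,
$$
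\mathbb E\sum_{j:D_j\in I_x}\delta_j^2\le\mathbb E\sum_{j:D_j\in I_x}\mathbb E[\eta_j\mid\mathbf D,A]^2\le\mathbb E\Big[\frac{(B^\circ)^2}{G^\circ}+B-B^\circ\Big]. \tag{14}
$$
If $d=0$, every bucket in the window is marked, so $\Delta(x)\le0$. Assume from now on that $d\ge1$, which forces $t\ge16$. Since $t$ is active,
$$2\le t^{1/4}\le\zeta_t\sqrt J\le\sqrt J\min\{1/4,\mu/t\}.$$
Thus $J\ge64$ and $t\le N/16$.

*Step 2: passing to means.* Condition on $h$. Let $b,g,b^\circ,g^\circ$ be the conditional means of $B,G,B^\circ,G^\circ$. By the Cauchy–Schwarz inequality,
$$\mathbb E[B^2/G\mid h]\ge b^2/g\ge(b^\circ)^2/g.$$
Suppose $g^\circ>0$, and put $y=b^\circ/g^\circ$ and $Z=B^\circ-yG^\circ$. Then
$$\frac{(B^\circ)^2}{G^\circ}=2yB^\circ-y^2G^\circ+\frac{Z^2}{G^\circ}.$$
The variable $Z$ has mean zero and satisfies $|Z|\le G^\circ$. By Lemma 1, with the $N$ points as objects, both $Z$ and $G^\circ$ have variance at most $2g^\circ$. Chebyshev's inequality then gives
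$$
\mathbb E\Big[\frac{Z^2}{G^\circ}\Bigm|h\Big]\le\frac{2\,\mathbb E[Z^2\mid h]}{g^\circ}+\frac{g^\circ}2\Pr\Big[G^\circ<\frac{g^\circ}2\Bigm|h\Big]\le8.
$$
So $\mathbb E[(B^\circ)^2/G^\circ\mid h]\le(b^\circ)^2/g^\circ+8$, which also holds if $g^\circ=0$. With (14), we obtain
$$
\Delta(x)\le8+\mathbb E\,e(x),\qquad e=(b-b^\circ)+\frac{b^\circ}{g^\circ}\,\frac{b^\circ}{g}\,(g-g^\circ)\ge0. \tag{15}
$$

*Step 3: the probability of being unmarked.* Keep $h$ fixed. We can write
$$\Pr[D_j=c\mid h]=\pi_j(c)v_j(c),\qquad v_j(c)=\frac{\mathrm{Poi}(N-c;N-Nq_j)}{\mathrm{Poi}(N;N)}.$$
Both $\pi_j$ and $v_j$ are nondecreasing on the integers $c\le Nq_j$ and nonincreasing on the integers $c\ge Nq_j$. The probabilities that bucket $j$ lies in $I_x$, and that it is marked, are respectively
$$
u_j(x)=\sum_{c\in I_x}\pi_j(c)v_j(c),\qquad u_j^\circ(x)=\Big(\min_{I_x}\pi_j\Big)\sum_{c\in I_x}v_j(c).
$$
Cover $\mathcal X$ by consecutive disjoint blocks of $\ell=\lfloor\sqrt t\rfloor$ integers, all contained in $(t,3t]$. Note that $d\le\ell$. Fix a block $\{x_0,\dots,x_1\}$, and let $x$ range over it. There are three kinds of buckets.

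- *Low buckets*, with $Nq_j\le x_0-d$. For $c\in I_x$, we have $\min_{I_x}\pi_j=\pi_j(x)\ge\pi_j(c+d)$ and $v_j(c)\ge v_j(c+d)$. Hence $u_j(x)\ge u_j^\circ(x)\ge u_j(x+d)$.
- *High buckets*, with $Nq_j\ge x_1$. Symmetrically, $u_j(x)\ge u_j^\circ(x)\ge u_j(x-d)$.
- *Central buckets*, which are the rest. For $x_0-d\le c\le x_1$,
$$\Big|\log\frac{\pi_j(c)}{\pi_j(c-1)}\Big|=\Big|\log\frac{Nq_j}{c}\Big|\le\frac{\ell+d}{t-d}\le\frac2{\sqrt t}.$$
Hence $u_j(x)-u_j^\circ(x)\le(2d/\sqrt t)\,u_j(x)$.

*Step 4: summing within a block.* Let $M_j$ be the maximum of $u_j$ on the block, and let $b_*=\sum_j\eta_jM_j$. Then $b^\circ\le b\le b_*$ on the block. We claim that
$$
\sum_{x=x_0}^{x_1}e(x)\le12\,d\,b_*. \tag{16}
$$
We may assume $b_*>0$. Every bucket satisfies $\sum_x(u_j-u_j^\circ)(x)\le2dM_j$; for low and high buckets this follows by telescoping. So $\sum_x(b-b^\circ)(x)\le2db_*$.

For the other part of $e$, let $g_-$ and $g_+$ be the sums of $u_j$ over the low and the high buckets. Step 3 gives
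$$
(g-g^\circ)(x)\le\frac{2d}{\sqrt t}g(x)+\{g_-(x)-g_-(x+d)\}+\{g_+(x)-g_+(x-d)\},
$$
and all three terms are nonnegative. The first contributes at most $2db_*$ to (16).

For the second, we have $g^\circ(x)\ge\max\{b^\circ(x),g_-(x+d)\}$ and $g(x)\ge\max\{b^\circ(x),g_-(x)\}$. Since $\min\{1,b_*/z\}\le2b_*/(b_*+z)$, it follows that
$$
\frac{b^\circ}{g^\circ}\,\frac{b^\circ}g\,\{g_-(x)-g_-(x+d)\}\le\frac{4b_*^2}{b_*+g_-(x+d)}-\frac{4b_*^2}{b_*+g_-(x)}.
$$
The right side telescopes along each residue class modulo $d$, so its sum is at most $4db_*$. The third term contributes at most $4db_*$ in the same way. This proves (16).

*Step 5: summing over blocks.* Stirling's bounds give $\mathrm{Poi}(c;\lambda)\le(6c)^{-1/2}$ and $\mathrm{Poi}(N;N)\ge \mathrm e^{-1}N^{-1/2}$. So $v_j(c)\le2$ for $c\le3t\le N/2$. Hence $M_j\le2w\max_E\pi_j$, where $E=\{x_0-d,\dots,x_1\}$.

The sets $E$ lie in $[t/2+2,\infty)$, and each integer belongs to at most two of them. The maximum of $\pi_j$ on $E$ is at most its average on $E$ plus its total variation on $E$. Since $\pi_j$ is unimodal,
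$$
\sum_{\text{blocks}}\max_E\pi_j\le\frac2\ell+4\max_{c\ge t/2}\pi_j(c)\lesssim t^{-1/2}.
$$
The same bound holds for the shifted sequence $\pi_j(c-2)$. Moreover, $\pi_j(c)=(Nq_j)^2\pi_j(c-2)/\{c(c-1)\}$. Therefore
$$\sum_{\text{blocks}}M_j\lesssim\frac w{\sqrt t}\min\{1,(Nq_j/t)^2\}.$$
By (7), $\mathbb E\sum_j\eta_j\min\{1,(Nq_j/t)^2\}\le K_t$. Together with (15) and (16), this yields
$$
\sum_{x\in\mathcal X}\Delta(x)\lesssim t+\frac{dw}{\sqrt t}K_t\le t+\epsilon_twK_t.\qquad\square
$$

### A.4 Conclusion of the proof

Let $\mathcal R_t$ be the left side of (6). As in (4),
$$
\mathcal R_t\le\frac{2t}N\,\mathbb E\sum_{j:t<D_j\le2t}(\hat\eta(D_j)-\delta_j)^2.
$$
If $t$ is not active, then $\hat\eta=0$ on this range. Using $\delta_j^2\le\delta_j$ and (8), we get $\mathcal R_t\le2tK_t/N\le8\zeta_t$. In this case $\zeta_t<t^{1/4}/\sqrt J$.

If $t$ is active, convexity gives
$$
\mathcal R_t\le\frac{2t}{Nw}\sum_{x\in\mathcal X}\mathbb E\sum_{j:D_j\in I_x}(\hat y_x-\delta_j)^2.
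$$
Since $\hat y_x$ is a function of $\mathbf D$, the expectation on the right equals
$$\mathbb E\Big[G(x)\Big(\hat y_x-\frac{B(x)}{G(x)}\Big)^2\Big]+\Delta(x).$$
Lemmas 2 and 3, with $w\ge\epsilon_t\sqrt t/4$, now give
$$
\mathcal R_t\lesssim\frac{(t+\mu)^2}{Nw}+\epsilon_t\frac{tK_t}N\le\frac{4\sqrt t}{J\epsilon_t\zeta_t}+4\epsilon_t\zeta_t=\frac{8\,t^{1/4}}{\sqrt J}.
$$
In this case $t^{1/4}/\sqrt J\le\zeta_t$.

So in both cases $\mathcal R_t\lesssim\min\{t^{1/4}/\sqrt J,\zeta_t\}$. Since $\zeta_t\le\mu/t\le2n/(Jt)$, this proves (6).

To bound the regret, sum over dyadic $t$ and split the sum at $t_*=(\mu\sqrt J)^{4/5}$. Both parts are geometric, so
$$
\mathrm{Reg}(\hat f^{\rm EB};\mathscr P)\lesssim\frac{t_*^{1/4}}{\sqrt J}+\frac\mu{t_*}=2\Big(\frac N{J^3}\Big)^{1/5}.
$$
The regret is also at most $1$, because both estimators lie in $[0,C_H]$. $\square$

## Appendix B. Proof of Theorem 2

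We build a random prior under which a collision of two atoms looks like a single larger atom, unless the prior is known. Let $\gamma\in(0,1)$ be a small absolute constant, chosen below. Constants in $O(\cdot)$ do not depend on $\gamma$, $n$ or $J$. In B.1–B.3 we assume $J\ge\gamma^{-30}$.

### B.1 A family of priors

Put
$$\lambda=\gamma^2R_{n,J},\qquad k=J\lambda,\qquad L=\lceil k\lambda/\gamma^2\rceil.$$
Since $n\ge J$, we have $R_{n,J}\ge J^{-2/5}$ and $k\le J^{2/5}n^{1/5}\le n^{3/5}$. It follows that
$$
k\lambda\ge\gamma^{-2},\qquad kL^2/n\le4\gamma^6,\qquad n/k\ge k^{2/3}. \tag{17}
$$
Let $\nu$ be uniform on $\{4L+1,\dots,5L\}$. Draw a list $\omega$ of *candidates* from a Poisson process with intensity $\frac{e^\gamma k\lambda}{2\gamma}\,\nu*\nu$. Given $\omega$, independently generate:

- a Poisson$(k)$ number of *small* atoms, with i.i.d. weights from $\nu$;
- a Poisson$(1/\gamma)$ number of *reference* atoms, each of weight $2L$;
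- for each candidate $y$ in $\omega$, a Poisson$(\gamma)$ number of *large* atoms of weight $y$.

Given $\omega$, the weights form a Poisson process. Let $\mathscr P_\omega$ be the law of the normalized weights. If there are no atoms, use the weights of a DP with mass $1$ instead.

We may assume $\hat f=0$ when $C_H=0$, and write $\hat f=C_H(1-\hat\eta_H(\mathbf C))$. Define
$$
\mathcal L(\hat\eta)=\mathbb E\sum_jq_j\mathbf 1[C_j\ge1](\hat\eta_j-\eta_j)^2,
$$
where the expectation includes $\omega$. By (3), for every rule $\tilde\eta$ depending on $(\mathbf C,\omega)$,
$$
\mathbb E_\omega\,\mathrm{Reg}(\hat f;\mathscr P_\omega)\ge\mathcal L(\hat\eta)-\mathcal L(\tilde\eta). \tag{18}
$$

Call a large atom a *decoy* if it is the only atom produced by its candidate. Call the other large atoms and the reference atoms *extra*. By Poisson thinning, with $\omega$ averaged out, the small atoms, the decoys and the extra atoms are independent. The decoys form a Poisson process with intensity $(k\lambda/2)\,\nu*\nu$. The expected number of extra atoms is
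$$1/\gamma+(e^\gamma-1)k\lambda/2=O(\gamma k\lambda).$$
The buckets thus receive independent Poisson$(\lambda)$ numbers of small atoms and Poisson$(\lambda^2/2)$ numbers of decoys.

Let $W_j$ be the weight in bucket $j$. Put $W=\sum_jW_j$, $\bar W=k(9L+1)/2$ and $Z_j=WC_j/n$. Define the event
$$
\mathcal E=\big\{|W-\bar W|\le\bar W/10,\ \text{ and }\ |Z_j-W_j|\le W_j/10\text{ for all }j\big\}.
$$
We have $\mathbb EW=(1+O(\gamma))\bar W$ and $\mathrm{Var}\,W=O(kL^2)$. So the first condition fails with probability $O(1/k)$.

When the first condition holds, $4kL\le W\le6kL$. There are then at most $3k$ nonempty buckets, each with $nq_j\ge k^{2/3}/3$. Chernoff's bound, a union bound and (17) give
$$\Pr[\mathcal E^c]=O(1/k)=O(\gamma\lambda).$$

Call a bucket *ambiguous* if it has no extra atom and $8L<W_j\le10L$. Such a bucket contains either exactly two small atoms or exactly one decoy. On $\mathcal E$, its mass satisfies $4/(3k)\le q_j\le5/(2k)$.

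The number $Y$ of ambiguous buckets has mean $(1-O(\gamma))k\lambda$. It is stochastically dominated by a Binomial$(J,\lambda^2)$ variable, so $\mathbb EY^2\le2(k\lambda)^2$. By the Cauchy–Schwarz inequality,
$$
\mathbb E[Y;\mathcal B]=O(\sqrt\gamma\,k\lambda)\quad\text{for any event }\mathcal B\text{ with }\Pr[\mathcal B]=O(\gamma). \tag{19}
$$

### B.2 The risk without knowledge of the prior

Condition on the extra atoms and their buckets, on all the $W_j$, and on $\mathbf C$. This information determines $\mathcal E$, $\hat\eta$ and the set of ambiguous buckets.

In a bucket without extra atoms, the configurations "two small atoms" and "one decoy" have the same probability $e^{-\lambda-\lambda^2/2}\lambda^2/2$. They also give the same law $\nu*\nu$ to $W_j$. Buckets are independent given the extra atoms, and $\mathbf C$ depends on the atoms only through $(W_j)$. So each configuration has conditional probability $1/2$ in an ambiguous bucket.

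The first configuration gives $\eta_j\in[40/81,1/2]$, and the second gives $\eta_j=0$. The conditional squared error of $\hat\eta_j$ is thus at least $(20/81)^2>0.06$. On $\mathcal E$, ambiguous buckets have $C_j\ge1$. Hence, by (19),
$$
\mathcal L(\hat\eta)\ge0.06\cdot\frac4{3k}\,\mathbb E[Y;\mathcal E]\ge(0.08-O(\sqrt\gamma))\lambda. \tag{20}
$$

### B.3 The risk with knowledge of the prior

Let $C_{\min}$ be the smallest nonzero counter, and let $\hat W_j$ be the integer nearest to $2LC_j/C_{\min}$. Define
$$
\tilde\eta_j=\tfrac12\,\mathbf 1\big[C_j/n\ge6.5L/\bar W\ \text{ and }\ \hat W_j\notin\omega\big].
$$
On $\mathcal E$, the first condition holds for every ambiguous bucket, since $8\cdot0.9/1.1>6.5$. It fails for every bucket that holds just one small atom, since $5\cdot1.1/0.9<6.5$.

We next show that $\hat W_j$ is usually exact. Given the atoms and $h$, the variable $Z_j$ has mean $W_j$ and variance at most $WW_j/n$. If $W\le6kL$ and $W_j\le10L$, then (17) and Chebyshev's inequality give
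$$
\Pr\big[|Z_j-W_j|>0.01\mid\text{atoms},h\big]=O(\gamma^6). \tag{21}
$$
With probability at least $1-e^{-1/\gamma}-O(\lambda)$, some reference atom is alone in its bucket. The expected number of such buckets is at most $1/\gamma$. All other nonempty buckets have $W_j\ge4L$. So, by (21), outside an event of probability $O(\gamma)$, the event $\mathcal E$ holds and $|WC_{\min}/n-2L|\le0.01$.

In that case, every ambiguous bucket with $|Z_j-W_j|\le0.01$ has $\hat W_j=W_j$. By (19) and (21), the expected number of ambiguous buckets with $\hat W_j\ne W_j$ is $O(\sqrt\gamma\,k\lambda)$.

We can now bound $\mathcal L(\tilde\eta)$. The event $\mathcal E^c$ contributes $O(\gamma\lambda)$. On $\mathcal E$, every atom has mass $O(1/k)$, and the nonempty buckets contribute as follows.

- A bucket holding just one small atom has no error.
- Ambiguous buckets with $\hat W_j\ne W_j$ contribute $O(\sqrt\gamma\,\lambda)$.
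- Consider an ambiguous bucket with $\hat W_j=W_j$. If it holds a decoy, there is no error. If it holds two small atoms, then $|\tilde\eta_j-\eta_j|\le1/162$ unless $W_j\in\omega$. The list $\omega$ is independent of the small atoms, and it contains any given integer with probability at most $e^\gamma k\lambda/(2\gamma L)=O(\gamma)$. These buckets contribute at most $(\frac52\cdot162^{-2}+O(\gamma))\lambda$.
- Every other bucket contains an extra atom, or at least three small atoms, or a decoy together with another atom. The expected number of atoms in these buckets is $O(\gamma k\lambda+J\lambda^3)$. They contribute $O(\gamma\lambda)$.

Thus $\mathcal L(\tilde\eta)\le(10^{-4}+O(\sqrt\gamma))\lambda$. Fix $\gamma$ small enough. By (18) and (20), some $\omega$ satisfies
$$\mathrm{Reg}(\hat f;\mathscr P_\omega)\ge0.07\,\gamma^2R_{n,J}.$$

### B.4 Conclusion of the proof

The intensity defining $\mathscr P_\omega$ is finite and discrete, so we perturb it to obtain an NRM in the sense of Section 3.3. Add an independent Unif$(0,\varepsilon)$ variable to each weight. Then adjoin the jumps of an independent Gamma process with mass $1$, multiplied by $\varepsilon$. The resulting Poisson process has a Lévy density with $\int\rho=\infty$ and $\psi<\infty$.

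As $\varepsilon\to0$, its normalized weights converge in $\ell_1$, almost surely, to those of $\mathscr P_\omega$. Hence the law of $(\mathbf C,H,f)$, which lives on a finite set, converges. By the first expression in (2), the regret of $\hat f$ is continuous in this law. This proves the theorem for $J\ge\gamma^{-30}$.

For each of the finitely many smaller $J$, use the DP priors with masses $1$ and $2$. Their Dirichlet laws for $(q_j)$ are not mutually singular. They can therefore be coupled to agree with some probability $\kappa_J>0$ that does not depend on $n$. Given $(q_j)$, we have $\Pr[C_H\ge1]\ge\sum_jq_j^2\ge1/J$. The two regrets thus sum to at least
$$\frac{\kappa_J}{2J}\Big(\frac J{J+1}-\frac J{J+2}\Big)^2>0.$$
Since $R_{n,J}\le1$, decreasing $c_0$ completes the proof. $\square$

## Appendix C. Proof of Theorem 3

Let $W_j$ be the sum of the unnormalized jumps in bucket $j$, and let $Q_j$ be the sum of their squares. The buckets carry independent Poisson processes with intensity $\vartheta\rho$. So the pairs $(W_j,Q_j)$ are i.i.d., with a law that does not depend on $J$ and with $\mathbb EW_1^4<\infty$. Also $1-\eta_j=Q_j/W_j^2$.

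Put $m=\mathbb EW_1$. Then
$$
\mathbb E(Jq_1)^4\le(2/m)^4\,\mathbb EW_1^4+J^4\Pr\Big[\sum_jW_j<mJ/2\Big]=O(1),
$$
because the probability is exponentially small in $J$. Since $\mathbb E[C_1^3\mid q_1]\lesssim1+(nq_1)^3$, we obtain
$$\mathbb E(C_H/\mu)^3=\mathbb E[Jq_1(C_1/\mu)^3]=O(1).$$
For any $A\ge1$, splitting according to whether $C_H\le A\mu$ gives
$$
\mathrm{MSE}(\hat f^{\rm EB})-\mathrm{MSE}(f^{\mathscr P})=\mathbb E(\hat f^{\rm EB}-f^{\mathscr P})^2\le\mu^2\{c_1A^2R_{n,J}+O(1/A)\}.
$$
Since $R_{n,J}\to0$ and $A$ is arbitrary, the first claim follows.

Suppose the second claim fails. Then, along a subsequence, the optimal coefficients $\beta_J$ satisfy $\mathbb E(\beta_JC_H-f^{\mathscr P})^2=o(\mu^2)$. They lie in $[0,1]$, so we may assume that $\beta_J\to\beta$. For $u>0$, the Cauchy–Schwarz inequality and (3) give
$$
o(1)=\frac1\mu\,\mathbb E\big[(\beta_JC_H-f^{\mathscr P})e^{-umC_H/\mu}\big]=\mathbb E\Big[Jq_1\Big(\beta_J-\frac{Q_1}{W_1^2}\Big)\frac{C_1}\mu e^{-umC_1/\mu}\Big].
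$$
As $J\to\infty$ and $\mu\to\infty$, both $Jq_1$ and $C_1/\mu$ tend to $W_1/m$ in probability. The integrand is bounded by a constant times $Jq_1$, so it is uniformly integrable. Hence
$$\mathbb E\big[(\beta W_1^2-Q_1)e^{-uW_1}\big]=0\qquad\text{for all }u>0.$$

We finish with an argument in the style of Lukacs (1955). Let $\Psi=\vartheta\psi$. Differentiating the Laplace transform of $W_1$, and applying the Mecke formula for Poisson processes, give respectively
$$
\mathbb E[W_1^2e^{-uW_1}]=(\Psi'^2-\Psi'')e^{-\Psi},\qquad \mathbb E[Q_1e^{-uW_1}]=-\Psi''e^{-\Psi}.
$$
So $\beta\Psi'^2=-(1-\beta)\Psi''$. Since $\Psi'>0>\Psi''$, we must have $0<\beta<1$, and $(1/\Psi')'=\beta/(1-\beta)$ is constant. As $\Psi'(0)=m<\infty$, it follows that $\Psi'(u)=a/(u+b)$ for some $a,b>0$. Uniqueness of Laplace transforms gives $\vartheta\rho(x)=ax^{-1}e^{-bx}$ almost everywhere. The NRM is then a Dirichlet process, a contradiction. $\square$
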